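# STAIR-ZO: The Query Value of Activation Subspaces for a Layer with Kronecker-Structured Quadratic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-informed zeroth-order (ZO) methods perturb a layer inside the leading eigenspace of its input activations. Beating isotropic perturbations, however, does not show that activations help against the best method that sees only losses. **This paper determines how many evaluations an activation subspace saves** in the Kronecker model of a layer. The model has fixed activations, exact loss values, and a convex quadratic loss. Its Hessian is within a constant factor of $B\otimes S$, where $S$ is the activation second moment and $B$ is the output curvature.

For arbitrary upper bounds on the two spectra, and for every number $K$ of revealed eigenpairs of $S$, we find the minimax number of evaluations. The bounds match up to polylogarithmic factors in the count and a logarithmic factor in the accuracy. The answer is a sum of three explicit costs: fitting the weights, learning the output side, and learning the unrevealed input side. Activations remove only the third. If the activation bounds decay at least as fast as the output bounds, activations save nothing beyond these logarithmic factors. For power-law bounds $j^{-a}$ on $S$ and $i^{-b}$ on $B$, with $a,b>1$, they save a polynomial factor exactly when $2<a<b$.

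## 1 Introduction

ZO fine-tuning trains a model from loss values, so its main cost is the number of forward evaluations. **MeZO** draws perturbations isotropically (Malladi et al., 2023). A forward pass also exposes each linear layer's input activations, whose span contains the rows of that layer's gradient. AGZO and ZO-Act therefore perturb inside a leading activation subspace (Lin et al., 2026; Dong et al., 2026). **AIM-ZO** maintains such a subspace, of width $K$, throughout training and bounds the gradient energy that it captures (Xie et al., 2026).

Gradient capture does not determine the number of evaluations saved, for two reasons. **1)** Activations also shape the curvature, so **loss values already carry information about them**. What is learned from one row of the weights can be reused for the other rows. **2)** Activations describe only the input side of a layer, and **the output side may be the bottleneck**. This leads to our question:

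> ***How many loss evaluations does a width-$K$ activation subspace save against the best algorithm that lacks it?***

We answer it for one layer with fixed activations, exact loss values, and a convex quadratic loss with approximately Kronecker curvature. This is the local layer model behind K-FAC (Martens and Grosse, 2015). Complexity is measured in the worst case over given upper bounds on the two spectra, and up to logarithmic factors in the count and the accuracy. We make three contributions:

- We give one formula for the minimax number of evaluations, valid for all spectral bounds and all widths $K$. The lower bound covers all adaptive randomized algorithms.
- We attain the formula with STAIR-ZO, which uses only rank-one perturbations. It pairs subspaces at many scales and shares curvature measurements across rows and columns.
- We show that optimizing without activations costs as much as optimizing the layer and its transpose with activations. This yields a general condition under which activations do not help, and the full dependence on $K$ for summable power laws.

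## 2 Related Work

**Activation-Informed Subspaces.** AGZO, ZO-Act and AIM-ZO analyze particular estimators through alignment, projection bias or capture. We know of no earlier matching bounds that compare the best algorithm with a given activation subspace to the best algorithm without one.

**Spectrum-Dependent ZO Rates.** Malladi et al. (2023) and Akiyama (2026) replace the dimension in ZO rates by a Hessian trace. Yue et al. (2023) state an accelerated rate for quadratics, governed by the trace of the Hessian's square root. Our Lemma 2 is a block version of that rate with a different algorithm. Its fractional filter follows Bode's (1945) ideal loop shape and is related to corner gradient descent (Yarotsky, 2025).

**Exact-Value Lower Bounds.** Kerger (2026) and Wu et al. (2026) treat deterministic algorithms on general convex classes. The closest lower bound is that of Dorn et al. (2026), for randomized algorithms on a single quadratic. Like them, we use the fact that linear measurements restrict a matrix prior to an affine slice. We also borrow the reduction from linear systems to smallest eigenvalues of Braverman et al. (2020). Our volume argument is in the spirit of Rademacher and Vempala (2008). The new issues here are the two unknown factors, the side information, and the number of rows that share a factor.

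**Numerical Building Blocks.** We use randomized subspace iteration (Halko et al., 2011), deflation (Nicolaides, 1987), and sketched preconditioning (see Dereziński et al., 2025). Scales are combined by the formula of Smolyak (1963).

## 3 Methodology: STAIR-ZO

STAIR-ZO builds subspaces on both sides of the layer, one for each curvature scale, and combines them into a preconditioner.

### 3.1 Notation and setup

Let $W\in\mathbb R^{p\times d}$ be the displacement of the layer's weights from their initial value. Let $S\succeq0$ be the second-moment matrix of its input activations. We write $\operatorname{eig}_j$ for the $j$th largest eigenvalue and $\|\cdot\|$ for the Euclidean or spectral norm. A *profile* is a finite nonincreasing nonnegative sequence, padded with zeros.

**Assumption 1 (Kronecker-structured quadratic loss).** The loss is $F(W)=F^\star+\frac12\mathcal H[W-W^\star,W-W^\star]$, with $\|W^\star\|_F\le1$. For some $B\succeq0$ and $\chi\ge1$, the symmetric bilinear form $\mathcal H$ satisfies
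$$\|B^{1/2}ZS^{1/2}\|_F^2\le\mathcal H[Z,Z]\le\chi\|B^{1/2}ZS^{1/2}\|_F^2\qquad\text{for all }Z.$$

**Assumption 2 (Spectral profiles).** For profiles $\beta=(\beta_1,\dots,\beta_p)$ and $\lambda=(\lambda_1,\dots,\lambda_d)$, we have $\operatorname{eig}_i(B)\le\beta_i$ and $\operatorname{eig}_j(S)\le\lambda_j$.

The case $\chi=1$ is weighted multi-output least squares.

A *width-$K$ algorithm* knows $\beta,\lambda,\chi,\epsilon$ and receives $K$ leading eigenpairs of $S$, with ties broken as part of the instance. It evaluates $F$ exactly at adaptively chosen points and returns $\widehat W$. Let $\mathsf Q_K(\epsilon)$ be the least evaluation budget that achieves $F(\widehat W)-F^\star\le\epsilon$ with probability at least $2/3$ on every instance. Thus $K=0$ is loss-only optimization, and $K=d$ reveals all of $S$.

Put $L=\log(2+pd+\beta_1\lambda_1/\epsilon)$. The constants $c,C$ are absolute and $C_\chi$ depends only on $\chi$. The notation $\widetilde O$ hides a factor $C_\chi L^C$.

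### 3.2 Sampled and compressed frames

A *bilinear query* to a matrix $M$ returns $x^\top My$. Four evaluations give
$$\mathcal H[Z,Z']=F(Z+Z')-F(Z)-F(Z')+F(0).$$
Taking $Z=xv^\top$ and $Z'=yv^\top$, for one fixed random $v$, gives bilinear queries to a matrix comparable to $B$. The same works for $S$. Appendix A.6 shows that these matrices can replace the true factors, so we describe the method as if $B$ and $S$ could be queried.

For a threshold $\sigma>0$, define
$$k_\lambda(\sigma)=\#\{j:\lambda_j>\sigma\},\qquad m_\lambda(\sigma)=\sum_j\min\{1,\lambda_j/\sigma\}.$$
For a matrix $V$ with $d$ rows, define
$$M_S(V)=V(I+V^\top SV)^{-1}V^\top,\qquad T_S(V)=S^{1/2}M_S(V)S^{1/2}=I-(I+S^{1/2}VV^\top S^{1/2})^{-1}.$$
We call $V$ a *$\sigma$-frame* of $S$ if
$$S^{1/2}(I-T_S(V))S^{1/2}\preceq70\sigma I,\qquad S^{1/2}VV^\top S^{1/2}\preceq2(I+S/\sigma).\tag{1}$$
Frames of $B$ are defined in the same way. A *sampled* frame is a scaled Gaussian matrix. A *compressed* frame is obtained from a sampled one by subspace iteration. When $k_\lambda(\sigma)=0$, we always use the empty frame, for which $T_S=0$.

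### 3.3 Staircase preconditioning and parameter updates

Fix a working accuracy $\epsilon_0$. The pairs $(i,j)$ with $\beta_i\lambda_j>\epsilon_0$ form a staircase, which we treat one scale at a time. Set $\tau_\ell=2^{-\ell}\beta_1$ and $\sigma_\ell=\epsilon_0/\tau_\ell$. Let $\bar\ell$ be the least $\ell\ge0$ with $\tau_\ell\lambda_1\le\epsilon_0$.

At each level $1\le\ell\le\bar\ell$, build a $\tau_\ell$-frame of $B$ and a $\sigma_\ell$-frame $V_\ell$ of $S$. If $k_\beta(\tau_\ell)\le k_\lambda(\sigma_\ell)$, compress the first and sample the second. Otherwise do the reverse. Let $U_\ell$ concatenate the frames of $B$ from levels $1,\dots,\ell$, with $U_0$ empty. The preconditioner is
$$\mathcal M(G)=\sum_{\ell=1}^{\bar\ell}\big[M_B(U_\ell)-M_B(U_{\ell-1})\big]\,G\,M_S(V_\ell).\tag{2}$$

**Algorithm 1** (One run of STAIR-ZO)

1. Split $S=S_1\oplus S_2$, where $S_1$ is the revealed block. The blocks have profiles $(\lambda_1,\dots,\lambda_K)$ and $\lambda^{>K}=(\lambda_{K+1},\dots,\lambda_d)$.
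2. Build $\mathcal M_1$ and $\mathcal M_2$ by (2) for $(B,S_1)$ and $(B,S_2)$. Compress every frame of $S_1$, which needs no evaluations.
3. From $W_0=0$, repeat $C_\chi L$ times
$$W_{t+1}=(\mathcal M_1+\mathcal M_2)\big(BW_tS-\chi^{-1}\nabla F(W_t)\big).$$
In each term, measure the Gram matrix on the compressed side, and solve the systems on the other side by Proposition 3.

## 4 Analysis of STAIR-ZO and Matching Lower Bounds

This section states the complexity formula and its components. Proofs are in Appendices A and B.

### 4.1 The complexity formula

Let $N_\epsilon=\#\{(i,j):\beta_i\lambda_j>\epsilon\}$. For profiles $x,y$, put $\kappa_{ij}=y_ix_j/\epsilon$ and
$$\mathcal C_\epsilon(x\mid y)=\max_{i:\ \kappa_{ii}>1}\ \sum_{j\ge1}\min\big\{j,\ i\sqrt{\kappa_{ij}},\ i\kappa_{ij}\big\},\tag{3}$$
where an empty maximum is zero. This is the cost of not knowing a factor with profile $x$ when the opposite factor has profile $y$.

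The index $i$ counts the rows or columns that share the unknown factor. The three entries of the minimum correspond to measuring direction $j$ once, iterating on it in each of the $i$ rows, and filtering it out when it is too weak to need fitting. Define
$$\Psi_K(\epsilon)=\underbrace{N_\epsilon}_{\text{fitting}}+\underbrace{\mathcal C_\epsilon(\beta\mid\lambda)}_{\text{output side}}+\underbrace{\mathcal C_\epsilon(\lambda^{>K}\mid\beta)}_{\text{unrevealed input side}}.$$

**Theorem 1 (Query complexity at every width).** Under Assumptions 1–2, for all profiles, all $0\le K\le d$ and all $\epsilon>0$,
$$\frac{c\,\Psi_K(1000\,\epsilon)}{\log^4(2pd)}\ \le\ \mathsf Q_K(\epsilon)\ \le\ C_\chi L^C\,\Psi_K\!\left(\frac{\epsilon}{C_\chi L}\right).$$
The lower bound already holds for $\chi=1$. Its first two terms remain necessary when the activations themselves are revealed. The upper bound evaluates $F$ only at its iterates and at rank-one perturbations of them.

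### 4.2 Components of the upper bound

"With high probability" means with probability at least $1-e^{-C_\chi L}$, for a constant that we may choose as large as needed.

**Proposition 1 (Frames).** Let $k=k_\lambda(\sigma)\ge1$ and $m=m_\lambda(\sigma)$. With high probability, sampling gives a $\sigma$-frame of width $\widetilde O(m)$ without queries. Compression gives one of width $\widetilde O(k)$ with $\widetilde O(km)$ bilinear queries.

**Proposition 2 (Staircase capture).** For any valid frames, the symmetric operator $\mathcal P(Z)=B^{1/2}\mathcal M(B^{1/2}ZS^{1/2})S^{1/2}$ satisfies $0\preceq\mathcal P\preceq I$. For every $W$,
$$\|(I-\mathcal P)(B^{1/2}WS^{1/2})\|_F^2\le C(\bar\ell+1)\,\epsilon_0\|W\|_F^2.$$

The next solver combines a shared subspace, whose curvature is measured once, with directions sampled afresh in each round.

**Proposition 3 (Amortized solves).** Let $A\succeq I$ be an $m\times m$ matrix, available through bilinear queries, with $\operatorname{eig}_j(A)\le a_j$ for a known profile $a$. Let $w\ge1$ vectors $g$ be available through inner-product queries. Suppose that $m,a_1,1/\zeta\le e^{C_\chi L}$. Then
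$$\widetilde O\Big(wm+\sum_{j\le m}\min\{j,w\sqrt{a_j}\}\Big)$$
queries produce, for each $g$, a vector $\hat x$ with $\mathbb E\|\hat x-A^{-1}g\|_A^2\le\zeta^2\|A^{-1}g\|_A^2$. The expectation is conditional on one Gaussian matrix, and the bound holds on a high-probability event that does not involve the vectors $g$.

### 4.3 Components of the lower bound

The *base problem* is to minimize
$$f(X)=\tfrac12\operatorname{tr}(X\Sigma X^\top)-\langle R,X\rangle_F,\qquad X\in\mathbb R^{i\times j},$$
to additive error $1$ with probability $2/3$. The pair $(\Sigma,R)$ is unknown. It satisfies $\Sigma\succ0$, $\|R\Sigma^{-1}\|_F\le1$, and $\operatorname{eig}_l(\Sigma)\le a_l$ for a profile $a$.

**Proposition 4 (Three obstructions).** There is an absolute constant $C_0$ such that every sufficient budget $q$ satisfies the following bounds.

- **(a) Fitting.** If $a_j\ge1000$, then $q\ge ij/2$, even when $\Sigma=a_jI$ is known.
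- **(b) Locating.** If $a_j\le1000\le a_i$, $j\ge4i$ and $ja_j\ge C_0$, then $q\ge c\,ija_j/\log j$.
- **(c) Whitening.** If $a_j\ge1000$ and $j\ge C_0$, then $q\ge c\,j\min\{j,i\sqrt{a_j}\}/\log^3j$.

## 5 Consequences for Activation-Informed Methods

The following observations are deductions from Theorem 1 and share its assumptions.

**Observation 1: Working without activations adds the cost of the transposed layer.** By definition,
$$\Psi_0^{\beta,\lambda}\le\Psi_d^{\beta,\lambda}+\Psi_d^{\lambda,\beta}\le2\Psi_0^{\beta,\lambda}.$$
The two unknown sides contribute additively, although their condition numbers multiply.

**Observation 2: Concentrated activations can be exploited without observing them.**

**Corollary 1.** Suppose that $\lambda$ decays at least as fast as $\beta$, meaning $\beta_i\lambda_j\le\beta_j\lambda_i$ for all $i\le j$. Then
$$\mathsf Q_d(\epsilon)\le\mathsf Q_0(\epsilon)\le C_\chi L^C\,\mathsf Q_d\big(\epsilon/(C_\chi L)\big).$$

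This covers proportional profiles. It also covers every activation profile when $\beta$ is flat and $p\ge d$.

**Observation 3: For summable power laws, activations help in exactly one regime.**

**Corollary 2.** Fix $a,b>1$ and $\chi$. Let $\lambda_j=j^{-a}$ and $\beta_i=i^{-b}$, with $\epsilon^{-1}\le p,d\le\epsilon^{-O(1)}$. As $\epsilon\to0$, up to powers of $\log(1/\epsilon)$,
$$\mathsf Q_K(\epsilon)\asymp\begin{cases}\epsilon^{-1/\min\{a,b\}},&\min\{a,b\}\le2,\\[2pt]\epsilon^{-1/a}+\epsilon^{-2/(b+2)}+\min\big\{\epsilon^{-2/(a+2)},\,K^{1-a/2}\epsilon^{-1/2}\big\},&\min\{a,b\}>2,\end{cases}$$
where the last entry is infinite for $K=0$.

Hence activations save a polynomial factor if and only if $2<a<b$. Even then, the savings begin only when $K$ exceeds the scale $\epsilon^{-1/(a+2)}$.

**Observation 4: A flat activation bulk can make one direction very valuable.** Take $p=1$, $\beta_1=\lambda_1=1$, $\lambda_j=1/\log^2d$ for $j\ge2$, and $\epsilon=10^{-4}$. For large $d$, Theorem 1 gives $\mathsf Q_1\le\operatorname{polylog}d$ and $\mathsf Q_0\ge d/\operatorname{polylog}d$.

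## 6 Conclusion

For a layer with Kronecker-structured quadratic loss, we determined the value of an activation subspace at every width, up to logarithmic factors. The subspace removes the cost of learning the revealed part of the input curvature. This matters only when that cost exceeds both the fitting cost and the output-side cost.

The result is minimax over spectral profiles and counts exact evaluations. It does not cover minibatch noise, drifting activations, interactions between layers, or nonconvex losses. It also places no limit on memory or arithmetic, so it does not exclude practical gains of AIM-ZO over MeZO. The logarithmic factors have not been optimized.

## Appendix A: Frames, Solvers and the Upper Bound

### A.1 Gaussian sampling

We use the following bound of Koltchinskii and Lounici (2017). Let $\widehat\Sigma$ be the empirical second moment of $n$ independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\preceq I$. For $t\ge1$, put $r=(\operatorname{tr}\Sigma+t)/n$. Then $\|\widehat\Sigma-\Sigma\|\le C(\sqrt r+r)$ with probability at least $1-e^{-t}$.

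**Lemma 1.** Let $M\succeq0$ and $\theta>0$. Let $\Omega$ have $n\ge C\sum_j\min\{1,\operatorname{eig}_j(M)/\theta\}+C_\chi L$ columns and independent $\mathcal N(0,1/n)$ entries. With high probability,
$$\tfrac12(M+\theta I)\preceq M^{1/2}\Omega\Omega^\top M^{1/2}+\theta I\preceq\tfrac32(M+\theta I).$$
On this event, the orthogonal projector $P$ onto the range of $M^{1/2}\Omega$ satisfies $I-P\preceq2\theta(M+\theta I)^{-1}$.

*Proof.* Apply the bound to the columns of $\sqrt n\,(M+\theta I)^{-1/2}M^{1/2}\Omega$. For the last claim, use $I-P\preceq\theta(M^{1/2}\Omega\Omega^\top M^{1/2}+\theta I)^{-1}$. ∎

### A.2 Proof of Proposition 1

Apply Lemma 1 with $M=S$, $\theta=\sigma$ and $n=\widetilde O(m)$. Then $V=\Omega/\sqrt\sigma$ satisfies (1), with $2$ in place of $70$.

To compress it, let $A=I+V^\top SV$. By (1), $\operatorname{eig}_{k+1}(A)\le5$. Put $r=\lceil\log n\rceil$ and apply Lemma 1 to $M=A^{2r}$ and $\theta=n5^{2r}$. The sum in the lemma is at most $k+1$, so a Gaussian matrix $\Omega'$ with $\widetilde O(k)$ columns suffices. A product of $A$ with a vector costs $n$ queries. Hence an orthonormal basis $R$ of the range of $A^r\Omega'$ costs $\widetilde O(km)$ queries, and
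$$\|A^{1/2}(I-RR^\top)\|^2\le\sup_{a>0}\frac{2\theta a}{a^{2r}+\theta}\le2\theta^{1/(2r)}\le17.$$

The matrix $VR$ inherits the second condition in (1). For the first, use the ridge identity
$$w^\top S^{1/2}(I-T_S(V))S^{1/2}w=\min_x\ \|S^{1/2}(w-Vx)\|^2+\|x\|^2.$$
Let $x$ attain this minimum, which is at most $2\sigma\|w\|^2$. In the corresponding problem for $VR$, the vector $R^\top x$ has value at most $2\|S^{1/2}(w-Vx)\|^2+35\|x\|^2\le70\sigma\|w\|^2$. ∎

### A.3 Proof of Proposition 2

Write $T_\ell=T_B(U_\ell)$ and $T'_\ell=T_S(V_\ell)$. Adding columns increases $T_B$. Hence $0=T_0\preceq T_1\preceq\dots\preceq I$ and $B^{1/2}(I-T_\ell)B^{1/2}\preceq70\tau_\ell I$, including at $\ell=0$. We have
$$\mathcal P=\sum_\ell(T_\ell-T_{\ell-1})\otimes T'_\ell,\qquad I-\mathcal P=(I-T_{\bar\ell})\otimes I+\sum_\ell(T_\ell-T_{\ell-1})\otimes(I-T'_\ell).$$
Both operators are positive semidefinite. For $Y=B^{1/2}WS^{1/2}$, the bound $T_\ell-T_{\ell-1}\preceq I-T_{\ell-1}$ gives
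$$\|(I-\mathcal P)Y\|_F^2\le\langle Y,(I-\mathcal P)Y\rangle_F\le\Big(70\tau_{\bar\ell}\lambda_1+70^2\sum_\ell\tau_{\ell-1}\sigma_\ell\Big)\|W\|_F^2.$$
Finally, $\tau_{\bar\ell}\lambda_1\le\epsilon_0$ and $\tau_{\ell-1}\sigma_\ell=2\epsilon_0$. ∎

### A.4 Fractional momentum

**Lemma 2.** Let $M\succeq0$ have its nonzero eigenvalues in $[1,\Lambda]$, and let $\operatorname{tr}M^{1/2}\le s$, with $\Lambda$ and $s$ known. In one round, an algorithm chooses $x$ and observes $h$ inner products with $M(x-x^\star)$. From any $x_0$, after $O\big((\sqrt\Lambda+s/h)\log^4(e\Lambda)\big)$ rounds, it can return $\bar x$ with
$$\mathbb E\|M(\bar x-x^\star)\|^2\le\tfrac12\|M(x_0-x^\star)\|^2.$$

*Proof.* Set $\delta=1/(2+\log\Lambda)$, $\gamma=2-\delta$ and $\eta=c\min\{\Lambda^{-1/2},\delta^2h/s\}$. Define
$$\phi(z)=\eta^\gamma z(1-z)^{-\gamma}=\sum_{t\ge1}\phi_tz^t.$$
Write $r_t=M(x_t-x^\star)$. With fresh standard Gaussian vectors $v_{t,l}$, iterate
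$$\hat g_t=\frac1h\sum_{l=1}^h\langle r_t,v_{t,l}\rangle v_{t,l},\qquad x_t=x_0-\sum_{u<t}\phi_{t-u}\hat g_u.$$
The errors $\xi_t=\hat g_t-r_t$ are martingale differences. Their conditional covariance is $(\|r_t\|^2I+r_tr_t^\top)/h\preceq2\|r_t\|^2I/h$.

The vector $r_t$ has no component in $\ker M$. Along an eigenvector with eigenvalue $a\ge1$, its formal generating function is
$$r(z)=D_a(z)r_0-E_a(z)\xi(z),\qquad D_a=\frac1{(1-z)(1+a\phi)},\quad E_a=\frac{a\phi}{1+a\phi}.$$
Put $\omega_a=\eta a^{1/\gamma}$. The choice of $\delta$ gives $\eta\le\omega_a\le2\eta\sqrt a\le1/2$. We claim that
$$|1+a\phi(z)|\ge\tfrac\delta4\big(1+|a\phi(z)|\big)\qquad(|z|\le1,\ z\ne1).\tag{4}$$

If $\operatorname{Re}z\le0$, then $|a\phi|\le\omega_a^\gamma\le1/2$, and (4) follows. Otherwise, by conjugation, assume that $\psi=\arg z\in[0,\pi/2)$. The triangle with vertices $0,1,z$ shows that $0\le-\arg(1-z)\le(\pi-\psi)/2$. Hence
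$$0\le\arg\phi\le\psi+\gamma(\pi-\psi)/2\le\pi-\pi\delta/4.$$
The inequality $|1+y|\ge(1+|y|)\cos(\frac12\arg y)$ now proves (4).

By (4), $D_a$ and $E_a$ are bounded and analytic in the unit disc. On the circle, $|a\phi|=(\omega_a/|1-z|)^\gamma$, so both $|E_a|$ and $\omega_a|D_a|$ are at most $(4/\delta)\min\{1,\omega_a/|1-z|\}$. Parseval's identity bounds the sums of their squared coefficients:
$$\|E_a\|_{\ell^2}^2\le C\omega_a/\delta^2,\qquad\|D_a\|_{\ell^2}^2\le C/(\delta^2\omega_a).$$

Let $\mathcal R=\sum_{t<n}\mathbb E\|r_t\|^2$. Martingale orthogonality and summation over eigenvectors give
$$\mathcal R\le\frac{C\|r_0\|^2}{\delta^2\eta}+\frac{C\eta s}{\delta^2h}\,\mathcal R.$$
The last coefficient is at most $1/2$ when $c$ is small. By convexity, the average of the first $n=\lceil4C/(\delta^2\eta)\rceil$ iterates has the required property. ∎

### A.5 Proof of Proposition 3

If $w\ge m$, read $A$ and all the vectors. Otherwise let $s(\theta)=\sum_{j\le m}\min\{a_j,\theta\}^{1/2}$. This function is continuous and bounded, with $s(1)=m>w$. Hence some $\theta\ge1$ satisfies $s(\theta)=w\theta$. Put $J=w\sqrt\theta$. Splitting the sum at $j=J/2$ gives
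$$J^2=\sum_{j\le m}\min\{J,w\sqrt{a_j}\}\le\frac{J^2}2+2\sum_{j\le m}\min\{j,w\sqrt{a_j}\}.$$
It therefore suffices to use $\widetilde O(J^2)$ queries.

Since $\sum_j\min\{1,a_j/\theta\}\le s(\theta)/\sqrt\theta=J$, Lemma 1 applies to $(A,\theta)$ with a Gaussian matrix $\Omega$ of width $h$, where $J\le h=\widetilde O(J)$. Read $\Omega^\top A\Omega$ once, using $h^2$ queries. Define
$$A'=A-A\Omega(\Omega^\top A\Omega)^+\Omega^\top A,\qquad x^+=x+\Omega(\Omega^\top A\Omega)^+\Omega^\top(g-Ax).$$

Lemma 1 gives $A'\preceq2\theta A(A+\theta I)^{-1}$. Thus $\|A'\|\le2\theta$ and $\operatorname{tr}A'^{1/2}\le\sqrt2\,J\sqrt\theta$. The kernel of $A'$ is the range of $\Omega$. For $v$ orthogonal to that range, $v^\top A'v=\min_y\|v+\Omega y\|_A^2\ge\|v\|^2$. So every nonzero eigenvalue of $A'$ is at least one.

For $x^\star=A^{-1}g$, direct substitution gives
$$Ax^+-g=A'(x-x^\star),\qquad\|x^+-x^\star\|_A^2=\|x-x^\star\|_{A'}^2\le\|A'(x-x^\star)\|^2.$$
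Computing $x^+$ costs $2h$ queries, so one round of Lemma 2 for $M=A'$ costs $O(h)$. From $x_0=0$, the initial squared residual is at most $2\theta\|x^\star\|_A^2$. Restarting $\lceil\log_2(2\theta/\zeta^2)\rceil$ times and returning $x^+$ takes $\widetilde O(\sqrt\theta)$ rounds. The $w$ systems together cost $h^2+\widetilde O(wh\sqrt\theta)=\widetilde O(J^2)$. ∎

### A.6 Proof of the upper bound in Theorem 1

Set $\epsilon_0=\epsilon/(C_\chi L)$. Here $N$ and $\mathcal C$ are taken at accuracy $\epsilon_0$. If $N=0$, return $W=0$, which is $\epsilon$-optimal. Otherwise $N\ge1$, so additive polylogarithmic costs can be absorbed.

**Access to the factors.** We include $0$ among the candidate outputs, so we may assume $\|B\|\|S\|>\epsilon/\chi$. Then $\|B\|\in[\epsilon/(\chi\lambda_1),\beta_1]$ and $\|S\|\in[\epsilon/(\chi\beta_1),\lambda_1]$. Draw standard Gaussian vectors $u,v$. With probability at least $0.96$,
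$$10^{-4}\|B\|\le u^\top Bu\le100p\|B\|,\qquad10^{-4}\|S\|\le v^\top Sv\le100d\|S\|.$$
Hence a known grid of $C_\chi L^2$ pairs contains $(s,s')$ with $s\le v^\top Sv<2s$ and $s'\le u^\top Bu<2s'$. Run the algorithm for every pair and return the candidate with least loss. Each run has a fixed budget determined by the profiles.

For the correct pair, define
$$x^\top\widehat By=\frac{\mathcal H[xv^\top,yv^\top]}{2\chi s},\qquad x^\top\widehat S_2y=\frac{\mathcal H[ux^\top,uy^\top]}{2\chi s'},$$
where the second form is restricted to the unrevealed subspace. Then $B/(2\chi)\preceq\widehat B\preceq B$ and $S_2/(2\chi)\preceq\widehat S_2\preceq S_2$. Replace $(B,S_2,\chi)$ by $(\widehat B,\widehat S_2,4\chi^3)$. Assumption 1 and the block profiles are preserved, and a bilinear query now costs four evaluations.

Draw once the Gaussian matrices required by Propositions 1 and 3. There are at most $C_\chi L$ of them, so their events hold together with probability at least $0.99$. Condition on these draws.

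**Cost of one update.** Fix a block with profile $\lambda'$, so that $\lambda'_j\le\lambda_j$, and a level with thresholds $\tau,\sigma$. Abbreviate its counts as $k_B,m_B,k_S,m_S$, and let $i=\min\{k_B,k_S\}$. If $i=0$, the level contributes nothing and needs no queries. Otherwise $\beta_i>\tau$ and $\lambda'_i>\sigma$. Define
$$\Gamma_S=im_S+\sum_{j\le k_S}\min\Big\{j,i\sqrt{\lambda'_j/\sigma}\Big\},$$
and define $\Gamma_B$ symmetrically.

The index $i$ is admissible in (3), and $\lambda'_j/\sigma\le\kappa_{ij}=\beta_i\lambda'_j/\epsilon_0$. In (3), the terms with $j\le i$ sum to at least $i^2/2$, and each later term is at least $i\min\{1,\kappa_{ij}\}$. Together with the symmetric argument, this gives
$$\Gamma_S\le3\,\mathcal C(\lambda'\mid\beta),\qquad\Gamma_B\le3\,\mathcal C(\beta\mid\lambda),\qquad i^2\le k_Bk_S\le N.\tag{5}$$

We must compute $M_B(U)\,G\,M_S(V_\ell)$ for $U\in\{U_{\ell-1},U_\ell\}$. There are three cases.

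- Suppose $k_B\le k_S$. Such levels form an initial segment, so $U$ has width $\widetilde O(i)$. Compression costs $\widetilde O(im_B)$. Read $U^\top BU$. For each column $y$ of $U$, solve $Ax=V_\ell^\top G^\top y$ with $A=I+V_\ell^\top SV_\ell$. This matrix has size $\widetilde O(m_S)$ and satisfies $\operatorname{eig}_j(A)\le3+2\lambda'_j/\sigma$. Proposition 3 bounds the cost of the solves by $\widetilde O(\Gamma_S)$.
- Suppose $k_S<k_B$, and exchange the two sides. Now $A=I+U^\top BU$ has size $\widetilde O(m_B)$. Summing (1) over levels gives $\operatorname{eig}_j(A)\le1+2\bar\ell+4\beta_j/\tau$. Compression costs $\widetilde O(im_S)$ and the solves cost $\widetilde O(\Gamma_B)$.
- For the revealed block, compression on the input side is free. When $k_B\le k_S$, we replace the solves by reading the $\widetilde O(k_Bk_S)$ entries of $U^\top GV_\ell$. This block therefore never incurs $\Gamma_S$.

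It remains to query $G=BW_tS-\chi^{-1}\nabla F(W_t)$. A central difference gives $y^\top\nabla F(W_t)z$ exactly. By construction and (5), $W_t=\sum_lx_l{x'_l}^\top$ is a known sum of $\widetilde O(\sqrt N)$ terms. For each fixed column $y$ on the compressed side, first read all the numbers $y^\top Bx_l$. Each value $y^\top BW_tSz$ then needs one bilinear query to $S$. The exchanged case is identical, and this preprocessing costs $\widetilde O(N)$ in total. By (5), one update costs $\widetilde O(\Psi_K(\epsilon_0))$.

**Convergence.** Put $Y_t=B^{1/2}W_tS^{1/2}$ and $Y^\star=B^{1/2}W^\star S^{1/2}$. By Assumption 1, $\nabla F(W_t)=B^{1/2}\mathcal J(Y_t-Y^\star)S^{1/2}$ for a symmetric operator $I\preceq\mathcal J\preceq\chi I$. Hence $G=B^{1/2}Z_tS^{1/2}$, where
$$Z_t=Y^\star+(I-\mathcal J/\chi)(Y_t-Y^\star).$$
Exact solves would give $Y_{t+1}=\mathcal PZ_t$, where $\mathcal P$ is the direct sum of the operators of Proposition 2 for the two blocks.

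The matrices $B^{1/2}U(I+U^\top BU)^{-1/2}$ and $S^{1/2}V(I+V^\top SV)^{-1/2}$ have norm at most one. So the solves in one term change $Y_{t+1}$ by at most
$$\zeta\max\{\|B^{1/2}U\|,\|S^{1/2}V_\ell\|\}\,\|Z_t\|_F$$
in conditional root mean square. By (1), the maximum is at most $e^{C_\chi L}$. Choose $\zeta$ so that the total error is at most $\zeta'\|Z_t\|_F$, with $\zeta'=\min\{1/(2\chi),\sqrt{\epsilon_0/(\beta_1\lambda_1)}\}$.

Let $e_t=(\mathbb E\|Y_t-Y^\star\|_F^2)^{1/2}$. Proposition 2 and $\|Y^\star\|_F^2\le\beta_1\lambda_1$ give
$$e_{t+1}\le\Big(1-\frac1{2\chi}\Big)e_t+C\sqrt{(\bar\ell+1)\epsilon_0}.$$
After $C_\chi L$ updates, $\mathbb EF(W_t)-F^\star\le C\chi^3(\bar\ell+1)\epsilon_0\le\epsilon/10$, provided the constant in $\epsilon_0$ is large enough. By Markov's inequality, the total failure probability is at most $0.15$. ∎

## Appendix B: Lower Bounds for Adaptive Algorithms

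Algorithms are measurable and respect their budget on every sequence of answers. In the base problem, each evaluation is a linear measurement of $(\Sigma,R)$. We discard redundant measurements and orthonormalize the others. By induction and Fubini's theorem, the law of the unknown parameter given the seed and the answers is its prior density restricted to the resulting affine subspace.

### B.1 Proof of Proposition 4(a)

Let $n=ij$ and $\Sigma=a_jI$. Draw the minimizer $X^\star\sim\mathcal N(0,I/(20n))$. The instance is valid with probability at least $0.95$, so the algorithm succeeds with probability above $0.6$.

If $q\le n/2$, the posterior is an isotropic Gaussian in $n'\ge n/2$ dimensions. Success requires $\|\widehat X-X^\star\|_F^2\le0.002$. By Anderson's inequality and a Chernoff bound, this has probability at most $\Pr(\chi^2_{n'}\le0.08n')\le(0.08e)^{n'/2}<1/2$, a contradiction. ∎

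### B.2 Proof of Proposition 4(b)

Write $\mu=a_j$. Let $U$ be a uniformly random $j\times i$ matrix with orthonormal columns, and set
$$\Sigma_0=500\,UU^\top+\tfrac\mu4I,\qquad X_0=\frac{U^\top}{2\sqrt i},\qquad(\Sigma,R)=(\Sigma_0,X_0\Sigma_0)+\nu Z.$$
Here $\nu=\mu/(1000j)$, and $Z$ is standard Gaussian in $\operatorname{Sym}_j\times\mathbb R^{i\times j}$, a space of dimension at most $j^2$.

With probability at least $0.9$, $\|\nu Z\|_F\le\mu/100$. On this event, $\Sigma$ obeys the profile, $\Sigma\succeq500UU^\top+\frac\mu5I$, and $\|R\Sigma^{-1}-X_0\|_F\le0.075$. The instance is then valid. The error $\Delta=\widehat X-R\Sigma^{-1}$ of a successful output satisfies $\|\Delta U\|_F\le0.1$ and $\|\Delta\|_F^2\le10/\mu$. So, with probability at least $0.6$,
$$\langle\widehat X,U^\top\rangle_F\ge0.3\sqrt i\qquad\text{and}\qquad\|\widehat X\|_F^2\le C/\mu.\tag{6}$$

We next bound the probability of (6) for a fixed $\widehat X$. Realize $U$ as the polar factor of a standard Gaussian $j\times i$ matrix $\Gamma$. Then $\mathbb E[\Gamma\mid U]=\gamma U$, where
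$$\gamma\ge\mathbb Es_{\min}(\Gamma)\ge\sqrt j-\sqrt i\ge\sqrt j/2$$
(Davidson and Szarek, 2001). Jensen's inequality gives $\mathbb Ee^{t\gamma\langle\widehat X,U^\top\rangle_F}\le e^{t^2\|\widehat X\|_F^2/2}$. Hence (6) has probability at most $e^{-cij\mu}$ when $\widehat X$ is independent of $U$. By data processing for relative entropy,
$$I(U;\widehat X)\ge0.6\,c\,ij\mu-\log2.$$

Given $U$, the seed and the earlier answers, each new orthonormal measurement is a number of size at most $C\sqrt j$ plus fresh $\mathcal N(0,\nu^2)$ noise. The Gaussian channel bound limits its information about $U$ to $\frac12\log(1+Cj/\nu^2)$. This is $O(\log j)$ because $j\mu\ge C_0$. The chain rule now gives the claim when $C_0$ is large enough. ∎

### B.3 Proof of Proposition 4(c)

Let $A$ be uniform on $\{A\in\operatorname{Sym}_j:0\preceq A\preceq I\}$. Put
$$D=j(j+1)/2,\qquad s=1/D,\qquad\rho=\min\{\operatorname{eig}_j(A),\operatorname{eig}_j(I-A)\}.$$

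**Lemma 3.** Let $j$ be large. Suppose an algorithm makes at most $D/2$ linear measurements of $A$ and always returns $\hat\rho\ge\rho$. Then
$$\Pr(\rho\le s,\ \hat\rho>4s)\ge c_0:=e^{-9}(1-e^{-1/2}).$$

*Proof.* The posterior is uniform on a convex slice $\mathcal S$ of dimension at least $D/2$. Fix $A_0\in\mathcal S$. If $A\in\mathcal S$ has $\rho>s$, then $(A-sA_0)/(1-s)\in\mathcal S$. Such matrices therefore lie in a copy of $\mathcal S$ scaled by $1-s$. Their posterior probability is at most $(1-s)^{D/2}\le e^{-1/2}$.

The event $\hat\rho>4s$ is determined by the seed and the answers. It contains $\{\rho>4s\}$, which has prior probability $(1-8s)^D\ge e^{-9}$. Multiplying the bounds proves the claim. ∎

We now turn a solver with budget $q$ into an estimator of $\rho$. Solving many rows at once reduces the number of calls, and this produces the factor $i$.

**Few small eigenvalues.** There is an absolute $c_1\in(0,1]$ with the following property. For each $2\le b\le j$, with probability at least $1-c_0/10$, the $b$th smallest eigenvalue of $A$ is at least $c_1b^2/j^2$.

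To see this, let $P_1,P_2$ be independent standard $j\times j$ Wishart matrices with $j+1$ degrees of freedom. If $P_1+P_2=T^\top T$ is the Cholesky factorization, then $T^{-\top}P_1T^{-1}$ has the law of $A$ (Muirhead, 1982, Theorem 3.3.1). Add $b'=\lfloor b/2\rfloor$ independent Gaussian outer products to $P_1$, obtaining $P'$. By interlacing, the $b$th smallest eigenvalue of $P_1$ is at least the $b'$th smallest of $P'$. So the $b$th smallest eigenvalue of $A$ is at least
$$\frac{b'}{\operatorname{tr}(P'^{-1})\,\|P_1+P_2\|}.$$
Since $\mathbb E\operatorname{tr}P'^{-1}=j/b'$ and $\mathbb E\|P_1+P_2\|\le Cj$, Markov's inequality proves the property.

Fix an integer $b_0\ge2/\sqrt{c_1}$ and set
$$\mu=\max\{16/a_j,\ b_0^2/j^2\},\qquad b=\max\big\{b_0,\ \min\{i,\lfloor j\sqrt\mu/4\rfloor\}\big\},\qquad\Delta=c_1b^2/j^2.$$
For large $j$, we have $2s\le\Delta\le\mu\le1$ and $b\le j/4$.

**Accurate block solves.** Given a known $Y\in\mathbb R^{i\times j}$, take $\Sigma=\frac{a_j}2(A+\mu I)\preceq a_jI$ and $R=\frac{a_j}2Y$. The minimizer is $X^\star=Y(A+\mu I)^{-1}$, and $\|X^\star\|_F\le\|Y\|_F/\mu$.

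If we know that $\|X-X^\star\|_F\le r$, then $X'\mapsto(f(X+rX')-f(X))/r^2$ is a valid base instance. Each of its values costs one linear measurement of $A$. Since $\Sigma\succeq8I$, a successful run halves $r$. Keeping the best of $O(\log j)$ runs lowers the failure probability to $j^{-10}$.

Thus, for any fixed $C'$, we can apply $(A+\mu I)^{-1}$ to a block of $b$ vectors, with relative error $j^{-C'}$, using $O((q+1)\log^2j)$ measurements. Here we split the block into $\lceil b/i\rceil\le b_0$ groups and pad with zero rows.

**Filtering.** Let $M=(\mu+\Delta)(A+\mu I)^{-1}$, so that $\|M\|\le1+\Delta/\mu$. Eigenvalues of $A$ that are at least $\Delta$ map into $[0,1]$. Those that are at most $s$ map to at least $1+\Delta/(3\mu)$.

Take $n=\lceil C\sqrt{\mu/\Delta}\log j\rceil=O(j\log j)$. The Chebyshev polynomial $\mathsf T_n$ is at most one in magnitude on the first group and at least $j^{10}$ on the second. All Chebyshev polynomials of either kind and of degree at most $n$ have norm $j^{O(1)}$ at $M$. Errors in the three-term recurrence propagate through polynomials of the second kind. Therefore, for a standard Gaussian $j\times b$ matrix $\Gamma$, a sequence of $n$ block solves yields $\widetilde Y$ with $\|\widetilde Y-\mathsf T_n(M)\Gamma\|\le1$, with probability $1-o(1)$.

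Let $u_1,\dots,u_b$ be the lowest eigenvectors of $A$, and let $\Gamma_1=[u_1,\dots,u_b]^\top\Gamma$. The vector $x=\Gamma_1^{-1}e_1$ has norm distributed as $1/|\mathcal N(0,1)|$. So, with probability $1-o(1)$, both $\|x\|$ and $\|\Gamma\|$ are at most $j$. The vector $\Gamma x$ has coefficient one on $u_1$ and zero on $u_2,\dots,u_b$.

On these events and the eigenvalue event above, $\operatorname{eig}_j(A)\le s$ implies that a multiple of $\widetilde Yx$ lies within $2j^{-8}$ of $u_1$. Its Rayleigh quotient is then at most $4s$.

**Counting measurements.** Measure $A$ on the range of $\widetilde Y$, using $b^2$ measurements, and record the least Rayleigh quotient, or one if the range is trivial. Repeat the procedure for $I-A$, which has the same law, and let $\hat\rho$ be the smaller result. Then $\hat\rho\ge\rho$ always, and
$$\Pr(\rho\le s,\ \hat\rho>4s)\le c_0/5+o(1).$$
Lemma 3 forces $2b^2+O(n(q+1)\log^2j)>D/2\ge j^2/4$. Since $2b^2\le j^2/8$,
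$$q+1\ge\frac{c\,jb}{\sqrt\mu\,\log^3j}\ge\frac{c\,j\min\{j,i\sqrt{a_j}\}}{\log^3j}.$$
Part (a) gives $q\ge1$, which completes the proof. ∎

### B.4 Proof of the lower bound in Theorem 1

All instances below have $\chi=1$. Take $N$, $\mathcal C$ and $\kappa$ at accuracy $1000\epsilon$.

**Fitting.** If $\beta_i\lambda_j>1000\epsilon$, take $B=\beta_iI_i\oplus0$ and $S=\lambda_jI_j\oplus0$. Proposition 4(a) gives $\mathsf Q_K\ge ij/2$, even when both factors are revealed. Summing over $i$ gives $N\le2(1+\log p)\mathsf Q_K$.

**Input side.** Fix an admissible $i$ in $\mathcal C(\lambda^{>K}\mid\beta)$, and put $a_l=\beta_i\lambda_{K+l}/\epsilon$. Embed the $i\times j$ base problem by
$$B=\beta_iI_i\oplus0,\qquad S=\operatorname{diag}(\lambda_1,\dots,\lambda_K)\oplus(\epsilon/\beta_i)\Sigma\oplus0,$$
with $W^\star$ supported on the corresponding block. The revealed eigenpairs do not depend on $(\Sigma,R)$. The loss is $\epsilon f$ plus a known nonnegative quadratic form in the other entries. So every width-$K$ algorithm solves the base problem.

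Let $t_j=\min\{j,i\sqrt{\kappa_{ij}},i\kappa_{ij}\}$. We bound $jt_j$ in three cases.

- If $j<\max\{4i,C_0\}$ or $ja_j<C_0$, then $jt_j\le Ci^2\le C\mathsf Q_K$ by the fitting bound.
- Otherwise, if $\kappa_{ij}\le1$, Proposition 4(b) gives $jt_j\le C\mathsf Q_K\log j$.
- In the remaining case, Proposition 4(c) gives $jt_j\le C\mathsf Q_K\log^3j$.

Dividing by $j$ and summing proves $\mathcal C(\lambda^{>K}\mid\beta)\le C\mathsf Q_K\log^4(2pd)$.

**Output side.** Transpose the embedding, with $S=\lambda_iI_i\oplus0$ and $B=(\epsilon/\lambda_i)\Sigma\oplus0$. The same argument bounds $\mathcal C(\beta\mid\lambda)$. Here, as in the fitting bound, $S$ is fixed, so fixed activations realizing it may be revealed. ∎

## Appendix C: Proofs of the Consequences

**Corollary 1.** The admissible indices $i$ are the same in $\mathcal C(\lambda\mid\beta)$ and $\mathcal C(\beta\mid\lambda)$. For $j\le i$, both summands equal $j$. For $j>i$, the hypothesis makes the first summand no larger than the second. Hence $\Psi_0\le2\Psi_d$ at every accuracy, and the two sides of Theorem 1 give the result. ∎

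**Corollary 2.** Let $r=\min\{a,b\}$. Up to a logarithm, $N_\epsilon\asymp\epsilon^{-1/r}$. If $r\le2$, then $\min\{\sqrt\kappa,\kappa\}\le\kappa^{1/r}$ for every $\kappa\ge0$. Each summand $t_j$ in either cost then satisfies $jt_j\le ij\kappa_{ij}^{1/r}\le\epsilon^{-1/r}$. This proves the first case.

Suppose $r>2$. Since $i^{1-b/2}\le1$, the input-side summands satisfy
$$jt_j\le j\min\{j,(K+j)^{-a/2}\epsilon^{-1/2}\}\le\min\{\epsilon^{-2/(a+2)},K^{1-a/2}\epsilon^{-1/2}\}.$$
If $K\le\epsilon^{-1/a}/4$, put $J=\max\{K,\lceil\epsilon^{-1/(a+2)}\rceil\}$. The terms with $i=1$ and $J/2\le j\le J$ then sum to at least a constant times the right side. For larger $K$, the right side is $O(\epsilon^{-1/a})$ and is absorbed by $N_\epsilon$.

The same calculation with $K=0$ and the sides exchanged gives the output cost $\epsilon^{-2/(b+2)}$, which dominates $\epsilon^{-1/b}$. Finally, rescaling $\epsilon$ as in Theorem 1 changes these expressions only by powers of $\log(1/\epsilon)$. ∎
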